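# A Spectral Condition for the Relaxed Inertial Extragradient Algorithm for Equilibrium Problems in Hilbert Spaces, and Its Sharpness for Periodic Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial extragradient methods for equilibrium problems are often analysed under a summable cap on the inertial displacements. We determine when the cap is needed in the self-adaptive algorithm of Wairojjana et al., under their assumptions of pseudomonotonicity, Lipschitz-type continuity, weak upper semicontinuity and convexity. The relaxation parameters and the upper bounds on the inertial factors define a spectral index $\Lambda$. If $\Lambda$ is below an explicit constant $\omega$ and a weighted sum of the relaxation parameters diverges, the iterates converge weakly without a cap, however the inertial factors vary below their bounds. For periodic bounds, periodic relaxation parameters below $\omega$ and nonincreasing caps, we classify convergence in every case except $\Lambda=\omega$. Either no cap is needed, or square summability of the cap is necessary and sufficient, or summability is. Necessity is proved with Lipschitz pseudomonotone variational inequalities in dimension at most three. Applications to variational inequalities and fixed-point problems are included.

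**Keywords:** equilibrium problems; pseudomonotone bifunction; inertial extragradient method; restart; weak convergence; sharp parameter conditions

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal of $\mathcal K$. The equilibrium problem [1] reads:

$$\text{Find } p\in\mathcal K \text{ such that } f(p,y)\ge 0,\quad\forall y\in\mathcal K. \tag{1}$$

Its solution set is denoted by $S$. Variational inequalities, fixed-point problems and Nash games are special cases.

Tran et al. [2] extended the extragradient method to (1). Hieu et al. [3] supplied stepsizes $\xi_n$ that require no Lipschitz-type constants, and Vinh and Muu [4] added inertia. Wairojjana et al. [5] combined these ideas with relaxation:

$$\begin{cases} w_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\arg\min\{\xi_nf(w_n,y)+\frac12\|w_n-y\|^2:y\in\mathcal K\},\\ z_n=\arg\min\{\xi_nf(v_n,y)+\frac12\|w_n-y\|^2:y\in\mathcal K\},\\ u_{n+1}=(1-\beta_n)w_n+\beta_nz_n.\end{cases} \tag{2}$$

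Under conditions (f1)–(f4) below, their main theorem gives weak convergence to a solution and strong convergence of the projections $P_S(u_n)$. It requires $0\le\theta_n\le\theta<1$, $\beta_n\in(0,1]$ and

$$\theta_n\|u_n-u_{n-1}\|\le\rho_n,\qquad \sum_n\rho_n<\infty .$$

Their proof also uses $\inf_n\beta_n>0$. We call $\{\rho_n\}$ the *cap*. A summable cap reduces inertia to a summable perturbation. Four ways of avoiding this restriction are known for related methods.

1. Alvarez and Attouch [6] assume $\sup_n\theta_n<1$ and $\sum_n\theta_n\|u_n-u_{n-1}\|^2<\infty$ for the proximal point method.
2. The factors can be small and *nondecreasing*. The bound is $1/3$ in [6], and Boţ et al. [7] found a trade-off between inertia and relaxation for Tseng's method. See [8] for inertial conditions in equilibrium problems.
3. Inertia can be applied only at every second step [9–11].
4. The factors can tend to $1$ while the relaxation vanishes [12,13]. Attouch and Cabot [13] treat general parameter sequences for maximally monotone operators, under conditions linking consecutive parameters.

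In this article we keep the scheme (2) and its hypotheses on $f$, and allow any factors $\theta_n\in[0,\vartheta_n]$ for prescribed bounds $\vartheta_n$. We associate with $\{\vartheta_n\}$ and $\{\beta_n\}$ a limit $\Lambda$ of norms of explicit matrices. With $\mu\in(0,1)$ the parameter of the stepsize rule, put

$$s=\sqrt{\frac{\mu}{2-\mu}},\qquad \omega=\frac{2}{1+s}\in(1,2). \tag{3}$$

Theorem 1 shows that no cap is needed when $\Lambda<\omega$ and a weighted sum of the $\beta_n$ diverges. This one condition covers regimes 2–4 and restarts of any period. It asks for no monotonicity or slow variation of $\{\theta_n\}$. The reason is a comparison principle: every matrix entry is nondecreasing in every inertial factor.

Theorem 2 gives the converse for periodic $\{\vartheta_n\}$, periodic $\{\beta_n\}\subset(0,\omega)$ and nonincreasing caps. If $\Lambda>\omega$, convergence for all problems and all admissible factors is equivalent to $\sum\rho_n^2<\infty$ when the product of the $\vartheta_n$ over a period is below $1$, and to $\sum\rho_n<\infty$ otherwise. To our knowledge, the comparison principle, the spectral condition and this classification are new. The borderline case $\Lambda=\omega$ is not classified.

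Section 2 introduces $\Lambda$. Section 3 proves convergence and Section 4 proves sharpness. Section 5 contains applications, and Section 6 evaluates the conditions for concrete parameters.

## 2. Preliminaries

As in [5], we assume $S\neq\emptyset$ and the following conditions.

- **(f1)** For $x,y\in\mathcal K$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(f2)** There are $k_1,k_2>0$ with $f(x,z)-f(x,y)-f(y,z)\le k_1\|x-y\|^2+k_2\|y-z\|^2$ on $\mathcal E$.
- **(f3)** $\limsup_nf(x_n,y)\le f(x,y)$ whenever $x_n,y\in\mathcal K$ and $x_n\rightharpoonup x$.
- **(f4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal E$ for every $x\in\mathcal E$.

These give Minty's description

$$S=\{p\in\mathcal K: f(y,p)\le0\ \ \forall y\in\mathcal K\}, \tag{4}$$

so $S$ is closed and convex. One inclusion is (f1). For the other, take $p$ in the right-hand set and $y_\tau=p+\tau(y-p)$ with $0<\tau<1$. Convexity gives $0=f(y_\tau,y_\tau)\le\tau f(y_\tau,y)$, and (f3) yields $f(p,y)\ge0$.

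**Lemma 1** ([14]). *Let $h:\mathcal E\to\mathbb R$ be convex and lower semicontinuous. Then $h+\frac12\|w-\cdot\|^2$ has a unique minimizer $v$ on $\mathcal K$, and $h(y)-h(v)\ge\langle w-v,y-v\rangle$ for all $y\in\mathcal K$.*

**Lemma 2** (Opial; see [14]). *If $\lim_n\|u_n-p\|$ exists for every $p\in S$ and every weak sequential cluster point of $\{u_n\}$ lies in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

We use three standard facts on symmetric matrices $B$ with nonnegative entries [15]. The spectral norm $\|B\|$ is nondecreasing in the entries. It is an eigenvalue with a nonnegative eigenvector. Finally, $\|B\|\le\lambda$ if $Bx\le\lambda x$ for some positive vector $x$ (Schur's test).

For a nonnegative sequence $\theta=\{\theta_n\}$, define $t_n^N=t_n^N[\theta]$ for $n\le N$ by

$$t_N^N=1,\qquad t_{n-1}^N=1+\theta_nt_n^N. \tag{5}$$

As $N\to\infty$, these increase to $t_n[\theta]=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in[1,\infty]$, which obeys the same recursion. Such weights were used in [13].

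Given $\beta_n>0$, let $B^{m,N}[\theta]$ be the symmetric matrix indexed by $m,\dots,N$ with

$$B_{nn}=\beta_nt_n^N,\qquad B_{kn}=\sqrt{\beta_k\beta_n}\,(t_n^N-1)\prod_{j=k}^{n-1}\sqrt{\theta_{j+1}\Big(1-\frac1{t_j^N}\Big)}\quad(k<n). \tag{6}$$

The *spectral index* of $\{\vartheta_n\}$ and $\{\beta_n\}$ is

$$\Lambda=\lim_{m\to\infty}\ \sup_{N\ge m}\|B^{m,N}[\vartheta]\|\in[0,\infty].$$

The limit exists because the supremum is nonincreasing in $m$.

**Lemma 3.** *(i) If $0\le\theta_n\le\vartheta_n$ for all $n$, then $\|B^{m,N}[\theta]\|\le\|B^{m,N}[\vartheta]\|$. This norm is nondecreasing in $N$. If $\theta_j=0$ for some $m<j\le N$, then $B^{m,N}[\theta]=B^{m,j-1}[\theta]\oplus B^{j,N}[\theta]$.*

*(ii) For real $e_m,\dots,e_N$, put $\delta_{m+1}=e_m$, $\delta_{n+1}=\theta_n\delta_n+e_n$ for $n>m$, and $y_n=(t_n^N/\beta_n)^{1/2}e_n$. Then*

$$\sum_{n=m+1}^Nt_n^N\theta_n(1+\theta_n)\delta_n^2+\sum_{n=m}^Nt_n^Ne_n^2=y^{\mathsf T}B^{m,N}[\theta]\,y. \tag{7}$$

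*If all $e_n\ge0$, the first sum is at least $t_m^N(t_m^N-1)\delta_{m+1}^2$.*

**Proof.** (i) Each $t_n^N$ is nondecreasing in $N$ and in every $\theta_j$, and hence so is every factor in (6). If $\theta_j=0$, then $t_n^N=t_n^{j-1}$ for $n<j$, and $B_{kn}=0$ for $k<j\le n$.

(ii) Omit the superscript $N$, and put $\pi_{k,n}=\theta_{k+1}\cdots\theta_n$, with $\pi_{n,n}=1$. Then $\delta_j=\sum_{k=m}^{j-1}\pi_{k,j-1}e_k$. The first sum in (7) is therefore a quadratic form in $e$ whose $(k,n)$ entry, for $k\le n$, is $\pi_{k,n}C_n$, where

$$C_N=0,\qquad C_{n-1}=t_n\theta_n(1+\theta_n)+\theta_n^2C_n .$$

If $C_n=t_n(t_n-1)$, then $C_{n-1}=\theta_nt_n(1+\theta_nt_n)=t_{n-1}(t_{n-1}-1)$. So this formula holds for every $n$, which proves the last assertion.

By (5), $\prod_{j=k}^{n-1}(1-1/t_j)=\pi_{k,n}t_n/t_k$. Thus $B_{kn}y_ky_n=\pi_{k,n}C_ne_ke_n$ for $k<n$, while $B_{nn}y_n^2=(C_n+t_n)e_n^2$. This is (7). $\square$

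**Lemma 4.** *Let $\{u_n\}\subset\mathcal E$ and $p\in\mathcal E$. Put $\Delta_n=u_n-u_{n-1}$, $w_n=u_n+\theta_n\Delta_n$, $\varphi_n=\|u_n-p\|^2$ and $g_n=\|w_n-p\|^2-\varphi_{n+1}$. For $N\ge m$,*

$$\varphi_{N+1}+\sum_{n=m+1}^Nt_n^Ng_n=\varphi_{m+1}+(t_m^N-1)(\varphi_{m+1}-\varphi_m)+\sum_{n=m+1}^Nt_n^N\theta_n(1+\theta_n)\|\Delta_n\|^2. \tag{8}$$

**Proof.** Expanding $\|w_n-p\|^2$ gives

$$\varphi_{n+1}-\varphi_n=\theta_n(\varphi_n-\varphi_{n-1})+\theta_n(1+\theta_n)\|\Delta_n\|^2-g_n.$$

Multiply by $t_n^N$, use $\theta_nt_n^N=t_{n-1}^N-1$, and sum. $\square$

## 3. The Relaxed Inertial Algorithm for Problem (1) and Its Convergence Analysis

The following is the algorithm of [5] with wider parameter ranges. A fraction with zero denominator equals $+\infty$, and $[t]_+=\max\{t,0\}$.

> **Algorithm 1**
>
> **Initialization:** Take $u_{-1},u_0\in\mathcal E$, $\xi_0>0$, $\mu\in(0,1)$, $\beta_n>0$ and $\vartheta_n\ge0$. Take $\{\rho_n\}\subset[0,\infty)$, or $\rho_n\equiv\infty$ (no cap).
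>
> **Step 1:** Pick any $\theta_n\in[0,\vartheta_n]$ with $\theta_n\|u_n-u_{n-1}\|\le\rho_n$.
>
> **Step 2:** Compute $w_n,v_n,z_n,u_{n+1}$ from (2).
>
> **Step 3:** With $D_n=f(w_n,z_n)-f(w_n,v_n)-f(v_n,z_n)$, set
> $$\xi_{n+1}=\min\Big\{\xi_n,\ \frac{\mu(\|w_n-v_n\|^2+\|z_n-v_n\|^2)}{2[D_n]_+}\Big\}.$$
> Increase $n$ by one and return to Step 1.

If $v_n=w_n$, this point solves (1) and one may stop. We study infinite runs; this equality never occurs in our counterexamples. Write $r_n=\|z_n-w_n\|$.

**Lemma 5.** *Assume (f1)–(f4), and let $\omega'<\omega$.*

*(i) There is $n_0$ such that, for all $n\ge n_0$ and $p\in S$,*
$$\|u_{n+1}-p\|^2\le\|w_n-p\|^2-\beta_n(\omega'-\beta_n)r_n^2 .$$

*(ii) $\|w_n-v_n\|=O(r_n)$ as $n\to\infty$.*

*(iii) If $n_k\to\infty$, $r_{n_k}\to0$ and $w_{n_k}\rightharpoonup x$, then $x\in S$.*

**Proof.** The sequence $\{\xi_n\}$ is nonincreasing. By (f2), it is bounded below by $\min\{\xi_0,\mu/(2\max\{k_1,k_2\})\}$. Hence $\mu_n:=\mu\xi_n/\xi_{n+1}\to\mu$. Take $n$ so large that $\mu_n<1$, and put $s_n=\sqrt{\mu_n/(2-\mu_n)}$, $a=v_n-w_n$ and $b=z_n-v_n$.

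Step 3 gives $2\xi_nD_n\le\mu_n(\|a\|^2+\|b\|^2)$. Apply Lemma 1 to $v_n$ with test point $z_n$, and to $z_n$ with test point $y\in\mathcal K$. Adding, we get

$$\xi_nf(v_n,y)+\frac{\mu_n}2(\|a\|^2+\|b\|^2)\ge-\langle a,b\rangle+\langle w_n-z_n,y-z_n\rangle. \tag{9}$$

For $y=v_n$ the right side is $\|b\|^2$, so $\|b\|\le s_n\|a\|$. Hence $r_n\ge(1-s_n)\|a\|$, proving (ii).

For $y=p\in S$ we have $f(v_n,p)\le0$, and (9) gives

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu_n)(\|a\|^2+\|b\|^2).$$

The function $(1+\tau^2)/(1+\tau)^2$ decreases on $[0,1]$, and $1-\mu_n=(1-s_n^2)/(1+s_n^2)$. Therefore

$$(1-\mu_n)(\|a\|^2+\|b\|^2)\ge\frac{1-s_n}{1+s_n}(\|a\|+\|b\|)^2\ge\Big(\frac2{1+s_n}-1\Big)r_n^2 .$$

Since $s_n\to s$, part (i) follows from

$$\|u_{n+1}-p\|^2=(1-\beta_n)\|w_n-p\|^2+\beta_n\|z_n-p\|^2-\beta_n(1-\beta_n)r_n^2.$$

Finally, (9) implies $\xi_nf(v_n,y)\ge-\frac12r_n^2-r_n\|y-z_n\|$. In the setting of (iii), part (ii) gives $v_{n_k}\rightharpoonup x\in\mathcal K$, and $\liminf_kf(v_{n_k},y)\ge0$ for each $y\in\mathcal K$. By (f3), $x\in S$. $\square$

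**Theorem 1.** *Assume (f1)–(f4) and $S\ne\emptyset$. Suppose that one of the following holds.*

- **(C1)** *$\Lambda<\omega$ and $\sum_n\beta_nt_n[\theta]=\infty$. The latter holds in particular if $\sum_n\beta_n=\infty$.*
- **(C2)** *$\sum_n\rho_n^2<\infty$, $\sup_nt_n[\vartheta]<\infty$, $\limsup_n\beta_n<\omega$ and $\sum_n\beta_n=\infty$.*
- **(C3)** *$\sum_n\rho_n<\infty$, $\limsup_n\beta_n<\omega$ and $\sum_n\beta_n=\infty$.*

*Then the sequences $\{u_n\}$ and $\{w_n\}$ of Algorithm 1 converge weakly to a point $p^*\in S$, and $P_S(u_n)\to p^*$ strongly. Moreover, $\sum_n\beta_nr_n^2<\infty$. If $\inf_n\beta_n>0$, then $\{v_n\}$ and $\{z_n\}$ also converge weakly to $p^*$.*

**Proof.** Fix $p\in S$, use the notation of Lemma 4, and write $t_n=t_n[\theta]$. Constants $C$ do not depend on $N$.

*Step 1. Under (C1) or (C2), all $t_n$ are finite and*

$$\sum_nt_n\beta_nr_n^2<\infty,\qquad\sum_nt_n\theta_n(1+\theta_n)\|\Delta_n\|^2<\infty,\qquad(t_{n-1}-1)\|\Delta_n\|\to0. \tag{10}$$

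Assume (C1). Choose $\Lambda<\lambda<\omega'<\omega$. By Lemma 3(i), there is $m\ge n_0$ with $\|B^{m,N}[\theta]\|\le\lambda$ for all $N\ge m$. The diagonal entries give $\beta_nt_n\le\lambda$ for $n\ge m$. So all $t_n$ are finite, and $g_n\ge\beta_n(\omega'-\beta_n)r_n^2\ge0$ for $n\ge m$.

Use Lemma 3(ii) with $e_m=\|\Delta_{m+1}\|$ and $e_n=\beta_nr_n$ for $n>m$. Since

$$\Delta_{n+1}=\theta_n\Delta_n+\beta_n(z_n-w_n), \tag{11}$$

we have $\|\Delta_n\|\le\delta_n$. With sums over $m<n\le N$, put

$$E_N=\sum t_n^N\beta_nr_n^2,\qquad I_N=\sum t_n^N\theta_n(1+\theta_n)\delta_n^2,\qquad J_N=\sum t_n^N\beta_n^2r_n^2 .$$

Identity (7) gives $I_N+J_N\le\lambda E_N+C$. Identity (8) gives $\omega'E_N\le I_N+J_N+C$. Thus $E_N$ and $I_N$ are bounded, and monotone convergence proves the first two claims of (10).

The last assertion of Lemma 3(ii), applied from the index $n$ with $N\to\infty$, gives

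$$t_n(t_n-1)\delta_{n+1}^2\le\sum_{k>n}t_k\theta_k(1+\theta_k)\delta_k^2\to0 .$$

This proves the third claim.

Now assume (C2), and put $T=\sup_nt_n<\infty$. Choose $\lambda<\omega'<\omega$ and $m\ge n_0$ with $\beta_n\le\lambda$ for $n\ge m$. By (5) and (11),

$$t_n\|\Delta_{n+1}\|\le(1-1/T)\,t_{n-1}\|\Delta_n\|+T\beta_nr_n .$$

Minkowski's inequality yields $(\sum_{m<n\le N}\|\Delta_n\|^2)^{1/2}\le C(1+\sqrt{E_N})$. Also $\theta_n(1+\theta_n)\|\Delta_n\|^2\le\rho_n\|\Delta_n\|+\rho_n^2$. By (8) and the Cauchy–Schwarz inequality,

$$(\omega'-\lambda)E_N\le C(1+\sqrt{E_N}).$$

So $E_N$ is bounded and $\sum_n\|\Delta_n\|^2<\infty$. This proves (10).

*Step 2. In all three cases there are $\eta_n\to0$, numbers $\tau_n\ge\beta_n$ and points $x_n$ such that*

$$\|u_N-p\|\le\|u_n-p\|+\eta_n\qquad(p\in S,\ N\ge n,\ n\text{ large}), \tag{12}$$

$$\sum_n\tau_n=\infty,\quad\sum_n\tau_nr_n^2<\infty,\quad\|x_{n+1}-x_n\|=\tau_nr_n,\quad x_n-u_n\to0,\quad w_n-u_n\to0. \tag{13}$$

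Under (C1) or (C2), apply (8) with $m+1=n$. Use $g_k\ge0$ and $\varphi_n-\varphi_{n-1}\le2\|\Delta_n\|\sqrt{\varphi_n}$. This gives (12) with

$$\eta_n=(t_{n-1}-1)\|\Delta_n\|+\Big(\sum_{k\ge n}t_k\theta_k(1+\theta_k)\|\Delta_k\|^2\Big)^{1/2},$$

which does not depend on $p$. Put $\tau_n=t_n\beta_n$ and $x_n=u_n+(t_{n-1}-1)\Delta_n$. By (5) and (11), $x_{n+1}-x_n=\tau_n(z_n-w_n)$. Since $\theta_n\le t_{n-1}-1$, (13) follows from (10).

Under (C3), Lemma 5(i) gives $\|u_{n+1}-p\|\le\|w_n-p\|\le\|u_n-p\|+\rho_n$ for large $n$. Hence (12) holds with $\eta_n=\sum_{k\ge n}\rho_k$. The iterates are bounded, so $g_n\le\varphi_n-\varphi_{n+1}+C\rho_n$, and thus $\sum_n\beta_nr_n^2<\infty$. Now (13) holds with $\tau_n=\beta_n$ and $x_n=u_n+\sum_{k\ge n}\theta_k\Delta_k$.

*Step 3. Weak convergence.* By (12), $\lim_n\|u_n-p\|$ exists for every $p\in S$. Put

$$\varepsilon_n=\frac1n+\Big(\sum_{k\ge n}\tau_kr_k^2\Big)^{1/2}.$$

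By (13), $\liminf_kr_k=0$, so there is a first index $n'\ge n$ with $r_{n'}\le\varepsilon_n$. Then

$$\|x_{n'}-x_n\|\le\sum_{k=n}^{n'-1}\tau_kr_k\le\frac1{\varepsilon_n}\sum_{k\ge n}\tau_kr_k^2\le\varepsilon_n .$$

Thus $w_{n'}-u_n\to0$ and $r_{n'}\to0$. By Lemma 5(iii), every weak sequential cluster point of $\{u_n\}$ lies in $S$. Lemma 2 gives $u_n\rightharpoonup p^*\in S$, and so $w_n\rightharpoonup p^*$. If $\inf_n\beta_n>0$, then $r_n\to0$, and Lemma 5(ii) gives the claim for $v_n$ and $z_n$.

*Step 4. The projections.* Put $p_n=P_S(u_n)$ and $l=\lim_N\|u_N-p^*\|$. Weak convergence and (12) give

$$l^2+\|p_n-p^*\|^2=\lim_N\|u_N-p_n\|^2\le(\|u_n-p_n\|+\eta_n)^2\le(\|u_n-p^*\|+\eta_n)^2 .$$

The right side tends to $l^2$, so $p_n\to p^*$. $\square$

**Remark 1.** Case (C3) contains the theorem of [5] with $\inf_n\beta_n>0$. Case (C2) is close to the summability condition of [6]; the main new point about it is its necessity, proved in Section 4.

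Some divergence condition on $\{\beta_n\}$ is indispensable. For $f(x,y)=x(y-x)$ on $\mathbb R$, $\theta_n=0$ and $\xi_0=1/2$, we have $u_{n+1}=(1-\beta_n\xi_n(1-\xi_n))u_n$. If $u_0\neq0$ and $\{\beta_n\}\subset(0,1]$ is summable, the limit is nonzero and is not a solution.

**Corollary 1.** *Assume (f1)–(f4) and $S\neq\emptyset$. Condition (C1) holds, and so no cap is needed, in each of the following cases.*

*(i) The $\theta_n\in[0,\theta]$ and $\beta_n\in(0,\beta]$ are arbitrary, $\theta<1$, $\sum_n\beta_n=\infty$, and*
$$\beta\,\frac{1-\theta+2\theta^2}{(1-\theta)^2}<\omega. \tag{14}$$
*For $\vartheta_n\equiv\theta<1$ and $\beta_n\equiv\beta$, the left side equals $\Lambda$.*

*(ii) $\{\vartheta_n\}$ and $\{\beta_n\}$ have period $P$, $\vartheta_0=0$, and $\|B^{0,P-1}[\vartheta]\|<\omega$. For such periodic sequences this norm equals $\Lambda$.*

*(iii) $\theta_n=\vartheta_n=n/(n+a)$ and $\beta_n=b/(n+1)^2$, where $a>1$ and $0<b<(a-1)^2/(1+s)$.*

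**Proof.** (i) For $\vartheta_n\equiv\theta$ we have $t_n^N\le1/(1-\theta)$. Hence $B_{nn}\le\beta/(1-\theta)$ and $B_{kn}\le\beta\theta^{|n-k|+1}/(1-\theta)$ for $k\ne n$. Every row sum is therefore at most the left side of (14). If $\beta_n\equiv\beta$, the entries tend to these bounds as $N\to\infty$. Testing with indicator vectors of long intervals gives equality.

(ii) By Lemma 3(i), $B^{0,kP-1}$ is a direct sum of copies of $B^{0,P-1}$, and $\|B^{m,N}\|\le\|B^{0,kP-1}\|$ for $kP>N$.

(iii) The sequence $(n+a)/(a-1)$ satisfies the recursion in (5). It differs from $t_n^N$ by $\theta_{n+1}\cdots\theta_N(N+1)/(a-1)$, which tends to $0$. Thus $t_n=(n+a)/(a-1)$ and $\sum\beta_nt_n=\infty$. Moreover,

$$\sqrt{\theta_{j+1}(1-1/t_j)}=1-(a-\tfrac12)/j+O(j^{-2}).$$

As $m\to\infty$, uniformly for $m\le k\le n\le N$, it follows that

$$B_{kn}\le(1+o(1))\frac b{a-1}\,\frac{(k/n)^{a-1}}{\sqrt{kn}} .$$

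Since $\sum_{k\ge1}k^{-1}\min\{k/n,n/k\}^{a-1}\to2/(a-1)$, Schur's test with the vector $(k^{-1/2})$ gives $\Lambda\le2b/(a-1)^2<\omega$. $\square$

**Remark 2.** Inequality (14) has the form obtained in [7] for Tseng's method with nondecreasing factors. Part (ii) with $P=2$ is alternated inertia [9–11]. The constant $(a-1)^2$ in (iii) occurs in the continuous-time monotone theory of [16].

## 4. Sharpness of the Conditions

Call the parameters $(\mu,\{\beta_n\},\{\vartheta_n\},\{\rho_n\})$ *safe* if $\{u_n\}$ converges weakly to a solution for every solvable problem satisfying (f1)–(f4), all initial data and all choices permitted in Step 1. These are the quantifiers of the theorem in [5].

**Theorem 2.** *Let $\{\vartheta_n\}$ and $\{\beta_n\}\subset(0,\omega)$ be periodic, and let $\{\rho_n\}$ be nonincreasing, possibly identically $\infty$. Let $\Pi$ be the product of the $\vartheta_n$ over one period.*

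*(i) If $\Lambda<\omega$, the parameters are safe.*

*(ii) If $\Lambda>\omega$ and $\Pi<1$, they are safe if and only if $\sum_n\rho_n^2=\infty$ fails, that is, if and only if $\sum_n\rho_n^2<\infty$.*

*(iii) If $\Pi\ge1$ (so that $\Lambda=\infty$), they are safe if and only if $\sum_n\rho_n<\infty$.*

*In each unsafe case, some run has $\xi_n\equiv1$ and $\|u_n\|\to\infty$ for a bifunction $f(x,y)=\langle F(x),y-x\rangle$. Here $F$ is globally Lipschitz and pseudomonotone on $\mathcal K=\mathcal E$, $F(0)=0$, and $\mathcal E=\mathbb R^3$ in (ii) or $\mathcal E=\mathbb R$ in (iii).*

**Proof.** Sufficiency follows from Theorem 1, since $\Pi<1$ makes $t_n[\vartheta]$ bounded.

For necessity we take $F$ Lipschitz and equal to a positive function times a monotone map. In finite dimension, (f1)–(f4) then hold. If $\xi_n=1$, we have

$$v_n=w_n-F(w_n),\qquad z_n=w_n-F(v_n),\qquad D_n=\|F(v_n)-F(w_n)\|^2.$$

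Consequently,

$$\|F(v_n)-F(w_n)\|\le s\|F(w_n)\|\quad\Longrightarrow\quad\xi_{n+1}=1. \tag{15}$$

**Necessity in (ii).** Suppose $\sum\rho_n^2=\infty$. An eigenvector of (6) will provide a block of steps that gains distance from the axis of a rotation. We repeat this block at scales permitted by the cap. A third coordinate keeps successive revolutions apart, which allows a Lipschitz interpolation.

*Step 1. Choice of the inertial factors.* Choose $m\le N$ with $\lambda:=\|B^{m,N}[\vartheta]\|>\omega$ and $N-m$ minimal. Since $\beta_n<\omega$, we have $N>m$. By minimality and Lemma 3(i), $\vartheta_{m+1},\dots,\vartheta_N>0$.

We may shift the periodic sequences cyclically. Indeed, deleting finitely many initial steps of a run undoes the shift, and it preserves the cap because $\{\rho_n\}$ is nonincreasing. So assume that $m\ge1$ and that $N=P$ is a common period. Define a $P$-periodic sequence by

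$$\theta_n=0\quad(1\le n\le m),\qquad\theta_n=\vartheta_n\quad(m<n\le P).$$

Write $t_n=t_n^P[\theta]$ and

$$B=B^{0,P}[\theta]=\operatorname{diag}(\beta_0,\dots,\beta_{m-1})\oplus B^{m,P}[\vartheta].$$

Choose $q\in(1,1+s)$ with $\lambda>2/q$ and $q\beta_n(1+\theta_{n+1})\ne1$ for all $n$.

*Step 2. A scalar block.* For $c=(c_0,\dots,c_{P-1})$, put $e_n=q\beta_nc_n$ and $e_P=0$. Starting from $U_0=W_0=0$, define for $0\le n<P$

$$V_n=W_n+c_n,\qquad U_{n+1}=W_n+e_n,\qquad W_{n+1}=U_{n+1}+\theta_{n+1}(U_{n+1}-U_n).$$

These are linear forms in $c$ with nonnegative coefficients. Set

$$A=W_P=\sum_{n<P}t_ne_n,\qquad Q=\sum_{n<P}t_ne_nV_n,\qquad\Gamma=A^2-2Q .$$

Apply (8) in $\mathbb R$, with $p=0$ and $U_{P+1}=A$, and then (7). With $y_n=(t_n/\beta_n)^{1/2}e_n$, this gives $A^2=y^{\mathsf T}By+2\sum_{n<P} t_ne_nW_n$. Hence

$$\Gamma=y^{\mathsf T}By-\frac2q\|y\|^2 . \tag{16}$$

We claim that some $c$ with positive entries satisfies

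$$\Gamma>0,\quad\text{and the $2P$ numbers }W_n,V_n\ (0\le n<P)\text{ are distinct and lie in }[0,A). \tag{17}$$

First let $y$ be a nonnegative eigenvector of $B$ for $\lambda$. The rows with $n<m$ or $n=P$ contain only the diagonal entry $\beta_n<\lambda$. So $y$ is supported in $\{m,\dots,P-1\}$ and corresponds to some $c\ge0$. By (16), at this point $\Gamma>0$ and $\partial\Gamma/\partial e_n\ge0$. On the other hand,

$$\frac{\partial\Gamma}{\partial e_n}=2t_n(A-V_n)-2\sum_{k<P}t_ke_k\frac{\partial V_k}{\partial e_n}\le2t_n(A-V_n-c_n).$$

Thus $V_n<A$ if $c_n>0$. Since $\theta_{m+1},\dots,\theta_P>0$, we also have $W_n\le U_P<A$ for all $n<P$. This gives $V_n<A$ when $c_n=0$ as well.

These strict inequalities survive small perturbations of $c$. The $2P$ linear forms are pairwise different. Indeed, $W_0=0$, and the only ones whose last variable is $c_n$ are $V_n$ and $W_{n+1}$, with coefficients $1$ and $q\beta_n(1+\theta_{n+1})\neq1$. A generic small positive perturbation proves (17). Fix such a $c$.

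*Step 3. A block in $\mathbb R^3$.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $Z=\{(x,h):|x|\le h\}$, and for $X=(x,h)$ put

$$M(X)=(-ix,0)+2(X-P_ZX).$$

This map is monotone and $3$-Lipschitz, and $M(0)=0$. Write $R=|x|$ and $\sigma=R-h$. On the region $0<h<R$,

$$M(X)=(-ix,0)+\sigma\,(x/R,-1). \tag{18}$$

The vector $(x/R,-1)$ is the gradient of $\sigma$ and is orthogonal to $(-ix,0)$. Differentiating (18) therefore gives $M'(X)M(X)=(-x,0)+O(\sigma)$. All implied constants below depend only on the data fixed in Steps 1 and 2.

For small $\alpha>0$, start from $w_0=X$ in this region and perform, for $0\le n<P$,

$$v_n=w_n-\alpha c_nM(w_n),\quad u_{n+1}=w_n-\alpha e_nM(v_n),\quad w_{n+1}=u_{n+1}+\theta_{n+1}(u_{n+1}-u_n). \tag{19}$$

Because $\theta_1=0$, this block depends only on $X$ and $\alpha$. Call $w_n,v_n$ ($0\le n<P$) its *nodes*. For the moment we use formula (18), which is smooth and positively homogeneous on $\{x\ne0\}$. Step 4 verifies that the nodes stay in the region where it equals $M$.

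Taylor's formula is uniform after scaling to $R=1$. For a node $Y$, with corresponding number $T\in\{W_n,V_n\}$, it gives

$$Y=X-\alpha TM(X)+O(\alpha^2R). \tag{20}$$

It also gives $u_n=X+O(\alpha R)$ for $1\le n\le P$, and

$$w_P=X-\alpha\sum_{n<P}t_ne_nM(v_n)=X-\alpha AM(X)+\alpha^2QM'(X)M(X)+O(\alpha^3R).$$

Write $w_P=(x^+,h^+)$. Then

$$x^+=x\big[1+i\alpha A-\alpha A\sigma/R-\alpha^2Q+O(\alpha^2\sigma/R+\alpha^3)\big].$$

Hence $\arg(x^+/x)=\alpha A+O(\alpha^2)$, and

$$\begin{aligned}R^+&=R-\alpha A\sigma+\tfrac12\Gamma\alpha^2R+O(\alpha^2\sigma+\alpha^3R),\\ h^+&=h+\alpha A\sigma+O(\alpha^2\sigma+\alpha^3R).\end{aligned} \tag{21}$$

*Step 4. Repeating the block.* Let $\gamma=\Gamma/(12A)$, take $\varepsilon>0$ small, and set $a_k=\varepsilon\min\{1,\rho_{(k+1)P}\}$. The sequence $\{a_k\}$ is positive and nonincreasing, and $\sum a_k^2=\infty$.

Choose $X_0$ with $h_0=1$ and $\sigma_0=\gamma\varepsilon$. Let $X_{k+1}$ be the endpoint of the block started at $X_k$ with $\alpha_k=a_k/h_k$. For small $\varepsilon$ we claim that

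$$h_k\ge1,\qquad\gamma a_k\le\sigma_k\le12\gamma\varepsilon. \tag{22}$$

If (22) holds at $k$, then $\alpha_k\le\varepsilon$ and $\alpha_kR_k=(1+O(\varepsilon))a_k=O(\sigma_k)$. So (21) yields

$$(1-3A\alpha_k)\sigma_k+3A\alpha_k\gamma a_k\le\sigma_{k+1}\le(1-A\alpha_k)\sigma_k+12A\alpha_k\gamma a_k, \tag{23}$$

$$h_{k+1}-h_k\ge\tfrac12A\alpha_k\sigma_k. \tag{24}$$

These imply (22) at $k+1$. Since $\gamma a_l\le\sigma_k$ for $l\ge k$, induction in (23) also gives

$$\sigma_l\le12\sigma_k\qquad(l\ge k). \tag{25}$$

By (20), each node $Y=(x_Y,h_Y)$ of block $k$ satisfies

$$|x_Y|=R_k+O(\varepsilon\sigma_k),\qquad h_Y=h_k+O(\varepsilon\sigma_k). \tag{26}$$

Thus $0<h_Y<|x_Y|$, as required in Step 3. By (22) and (24), $h_{k+1}^2\ge h_k^2+A\gamma a_k^2$. So $h_k\to\infty$, and the nodes and the $u_n$ tend to infinity.

*Step 5. Separation of the nodes.* We show that there is $\kappa>0$ with

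$$\|Y-Y'\|\ge\kappa a_k \tag{27}$$

whenever $Y$ is a node of block $k$ and $Y'$ is any other node of a block $l\ge k$.

Choose real arguments $\psi_k$ of $x_k$ with $\psi_{k+1}=\psi_k+A\alpha_k+O(\alpha_k^2)$. By (20), a node of block $k$ has argument $\psi_k+T\alpha_k+O(\alpha_k^2)$, and the argument is exactly $\psi_k$ when $T=0$. By (17), for small $\varepsilon$ these arguments lie in $[\psi_k,\psi_{k+1})$. They are separated from one another and from $\psi_{k+1}$ by a fixed positive multiple of $\alpha_k$.

Let $\psi$ be the absolute difference between the arguments of $Y$ and $Y'$. If $\psi\le\pi/2$, then $\|Y-Y'\|\ge|x_Y|\sin\psi$, and (27) follows from $\alpha_kR_k\ge a_k$.

If $\psi>\pi/2$, then $\sum_{j=k}^{l-1}A\alpha_j\ge1$ for small $\varepsilon$. Put $\Sigma=\sum_{j=k}^{l-1}A\alpha_j\sigma_j$. By (23), $\sigma_j\ge\sigma_k-3\Sigma$ for $k\le j<l$. Hence $\Sigma\ge\sigma_k-3\Sigma$, that is, $\Sigma\ge\sigma_k/4$. Now (24)–(26) give

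$$h_{Y'}-h_Y\ge\sigma_k/8-O(\varepsilon\sigma_k)\ge\gamma a_k/16 .$$

This proves (27).

*Step 6. The operator.* At the nodes of block $k$, numbered as in (19), prescribe

$$G(w_n)=\alpha_kc_n(1+\|w_n\|),\qquad G(v_n)=q\alpha_kc_n(1+\|v_n\|).$$

These values lie in $(0,Ca_k]$ for a constant $C$. By (27), $G$ is Lipschitz on the set of nodes with constant $L=C/\kappa$. Extend it by the truncated McShane formula

$$G(X)=\min\Big\{C\varepsilon,\ \inf_Y\big(G(Y)+L\|X-Y\|\big)\Big\}.$$

The infimum is attained because the nodes tend to infinity. So $G$ is positive, bounded and Lipschitz. The map $M(X)/(1+\|X\|)$ is also bounded and Lipschitz. Hence

$$F(X)=G(X)\frac{M(X)}{1+\|X\|}$$

is globally Lipschitz and pseudomonotone, and $F(0)=0$.

At the nodes, $F(w_n)=\alpha_kc_nM(w_n)\ne0$ and $F(v_n)=q\alpha_kc_nM(v_n)$. For small $\varepsilon$,

$$\|F(v_n)-F(w_n)\|\le(q-1+3q\alpha_kc_n)\|F(w_n)\|\le s\|F(w_n)\|.$$

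By (15), the concatenated blocks follow (2) with $u_{-1}=u_0=X_0$ and $\xi_n\equiv1$.

It remains to check the cap. The inertial displacement vanishes at $n=0$ and at $n=kP+1$. For $kP+2\le n\le(k+1)P$ it is $O(a_k)$, and hence at most $\rho_{(k+1)P}\le\rho_n$ for small $\varepsilon$. The run is therefore admissible, and $\|u_n\|\to\infty$.

**Necessity in (iii).** Suppose $\sum\rho_n=\infty$. Let $\bar\vartheta\ge1$ be the geometric mean of the $\vartheta_n$ over a period. The recursion $\gamma_{n+1}=\vartheta_n\gamma_n/\bar\vartheta$ has a periodic solution in $(0,1]$. Put

$$\delta_n=\tfrac12\gamma_n\min\{1,\rho_n\}\Big(1+\frac1{n+1}\Big).$$

Then $\sum\delta_n=\infty$ and $0<\delta_{n+1}<\min\{\vartheta_n\delta_n,\rho_n\}$. Choose $\varepsilon_n>0$ with

$$\delta_{n+1}+\beta_n\varepsilon_n\le\min\{\vartheta_n\delta_n,\rho_n\},\qquad(1+\beta_n)\varepsilon_n\le\tfrac14\min\{\delta_{n+1},\delta_{n+2}\}.$$

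Set $u_{-1}=0$, $u_n=\delta_0+\dots+\delta_n$ and $w_n=u_{n+1}+\beta_n\varepsilon_n$. The intervals $[w_n-\varepsilon_n,w_n]$ lie in $(0,\infty)$, and the gap after the $n$th is at least $\delta_{n+2}/2$.

Let $F$ equal $\varepsilon_n$ on the $n$th interval and $0$ at $0$. Interpolate linearly and extend $F$ as an odd function. Since $\varepsilon_n,\varepsilon_{n+1}\le\delta_{n+2}/4$, $F$ is Lipschitz. It has the sign of its argument, so it is pseudomonotone.

The factors $\theta_n=(\delta_{n+1}+\beta_n\varepsilon_n)/\delta_n$ are admissible. With $\xi_0=1$ they give $v_n=z_n=w_n-\varepsilon_n$ and $\xi_n\equiv1$, and they generate $u_n\to\infty$. $\square$

**Remark 3.** The counterexamples use the freedom in Step 1 of Algorithm 1. We do not claim divergence for the particular rule that always takes the largest permitted $\theta_n$.

## 5. Applications to Variational Inequality and Fixed Point Problems

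For $f(x,y)=\langle F(x),y-x\rangle$, the two minimizations in (2) become

$$v_n=P_{\mathcal K}(w_n-\xi_nF(w_n)),\qquad z_n=P_{\mathcal K}(w_n-\xi_nF(v_n)),$$

and $D_n=\langle F(w_n)-F(v_n),z_n-v_n\rangle$.

**Corollary 2.** *Let $F:\mathcal E\to\mathcal E$ be Lipschitz and let $S\neq\emptyset$. Suppose that $F$ is monotone on $\mathcal K$, or that it is pseudomonotone on $\mathcal K$ and (f3) holds. Under any of (C1)–(C3), the conclusions of Theorem 1 hold.*

**Proof.** Conditions (f1), (f2) and (f4) hold, so only the monotone case needs comment. Condition (f3) was used twice. In (4), norm continuity suffices. In Lemma 5(iii), monotonicity turns $\liminf_k\langle F(v_{n_k}),y-v_{n_k}\rangle\ge0$ into $\langle F(y),y-x\rangle\ge0$. So $x\in S$ by (4). $\square$

Taking $\mathcal K=\mathcal E$ and $F=I-T$ covers fixed points of Lipschitz pseudocontractions $T$, including strict ones. The proof also applies to the inertial proximal point method.

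**Corollary 3.** *Let $T:\mathcal E\to\mathcal E$ be firmly nonexpansive with a fixed point. Let $u_{n+1}=(1-\beta_n)w_n+\beta_nTw_n$, with $w_n$ as in Algorithm 1. If one of (C1)–(C3) holds with $\omega=2$, then $\{u_n\}$ converges weakly to a fixed point of $T$.*

**Proof.** Put $z_n=Tw_n$ and $S=\operatorname{Fix}T$. Firm nonexpansiveness gives Lemma 5(i) with $\omega=2$, and demiclosedness of $I-T$ [14] gives Lemma 5(iii). The proof of weak convergence of $\{u_n\}$ in Theorem 1 uses no other property of $z_n$. $\square$

For $\beta_n\equiv1$ and $\omega=2$, inequality (14) reads $\theta<1/3$. Thus, for a fixed resolvent, the $1/3$ result of [6] holds without assuming that $\{\theta_n\}$ is nondecreasing.

## 6. Numerical Examples

We evaluate the conditions for $\mu=1/3$ and $\beta_n\equiv0.8$, the values used in the experiments of [5]. Here $s=1/\sqrt5$ and $\omega\approx1.382$. The numbers come from the formulas above, not from simulations.

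**Example 1.** Let $\vartheta_n\equiv\theta$. By (14), no cap is needed for $\theta\le0.287$. For the value $\theta=1/2$ used in [5], $\Lambda=3.2$. The cap $\rho_n=(n+1)^{-a}$, $a\ge0$, is then safe exactly when $a>1/2$, whereas [5] requires $a>1$.

**Example 2.** Let $\vartheta_n=0$ when $P$ divides $n$, and $\vartheta_n=\theta$ otherwise. Corollary 1(ii) gives

$$\Lambda=\beta(1+\theta)\quad(P=2),\qquad\Lambda=\beta\Big[1+\theta+\frac{\theta^2}2\Big(1+\sqrt{1+\frac{4(1+\theta)}{1+\theta+\theta^2}}\Big)\Big]\quad(P=3).$$

For $\theta=1/2$ these values are $1.2$ and about $1.510$. Restarting at every second step needs no cap. With a restart at every third step, a nonincreasing cap is safe exactly when it is square summable.

## 7. Conclusions

Under (f1)–(f4) and solvability, the summable cap in the relaxed inertial extragradient algorithm can be replaced by the spectral condition $\Lambda<\omega$ together with a divergence condition on the relaxation. The inertial factors may vary freely below their bounds. For periodic bounds, periodic relaxation below $\omega$ and nonincreasing caps, the constant $\omega$ is sharp, and above it the required summability of the cap is determined exactly. The case $\Lambda=\omega$ and necessity for nonperiodic parameters are left open.
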